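# SHARP LIMITS OF THE RADIUS THEOREM FOR PARAMETRIC SEMI-INFINITE CONSTRAINT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear semi-infinite system, Cánovas, Dontchev, López and Parra proved that the least norm of a linear perturbation destroying metric regularity is the reciprocal of the regularity modulus. We determine how much of this theorem survives when the system and the perturbation must both depend continuously on a parameter in a compact metric space. Let $\rho$ be the supremum of the individual radii, and let $R$ be the infimal size of a continuous perturbation making every member irregular. For $m$ equations alone, the sharp bounds are $R\le m\rho$ over all norms and $R\le\sqrt m\,\rho$ for the Euclidean norm. If the set of active inequalities is nonempty and lower semicontinuous, then $R=\rho$ when there are no equations. With equations, $R/\rho$ is unbounded, and we find the exact extremal relation, which is a square-root law. For Euclidean systems of equations with $d$ parameters, the worst ratio $R/\rho$ is $(2d)^{1/4}+o(1)$ as $d\to\infty$.

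**Key Words.** Semi-infinite programming, metric regularity, radius theorem, parametric systems, continuous selection.

**AMS Subject Classification.** 90C34, 90C31, 49J53, 54C65.

## 1 Introduction

We ask whether a nearest irregular constraint system can be chosen continuously in the data, and what is lost if continuity is required.

A set-valued mapping $F$ between Banach spaces is *metrically regular* at $\bar x$ for $\bar y\in F(\bar x)$ if, for some $\kappa>0$,
$$d(x,F^{-1}(y))\le\kappa\, d(y,F(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).$$
The infimum of these $\kappa$ is the *regularity modulus*. The *radius* is the infimum of $\|l\|$ over the bounded linear maps $l$ such that $F+l$ is not metrically regular at $\bar x$ for $\bar y+l(\bar x)$.

Extending the Eckart–Young theorem, Dontchev, Lewis and Rockafellar [4] proved that radius and modulus are reciprocal for closed-graph mappings in finite dimensions. Ioffe [9] showed that this can fail in infinite dimensions. Gfrerer and Kruger [6] recovered the equality in Asplund spaces by allowing Lipschitz perturbations. For semi-infinite systems, linear perturbations suffice [3].

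We consider families of such systems in $\mathbb R^n$:
$$a(z,t)^{\mathsf T}x\ge b(z,t)\quad(t\in T),\qquad P(z)x=q(z).\tag{1.1}$$
Here $z$ ranges over a compact metric space $Z$, the index set $T$ is compact Hausdorff, and $P(z)$ is an $m\times n$ matrix with $m\le n$. All data are continuous, and a continuous feasible point $\bar x(z)$ is given. The member indexed by $z$ is called *regular* if
$$F_z(x)=\big(a(z,\cdot)^{\mathsf T}x,\;P(z)x\big)-\mathcal C(T,\mathbb R_+)\times\{0\}$$
is metrically regular at $\bar x(z)$ for $(b(z,\cdot),q(z))$. The range space has the supremum norm, and $\mathbb R^n$ has a norm with dual $\|\cdot\|_*$.

Let $T(z)$ be the set of indices active at $\bar x(z)$, and put
$$C(z)=\operatorname{co}\{a(z,t)\mid t\in T(z)\},\qquad \sigma(P)=\min_{\|\mu\|_1=1}\|P^{\mathsf T}\mu\|_* .$$
We assume throughout that $m\ge1$ or that every $T(z)$ is nonempty. Our starting point is Theorem 2.1, Corollary 2.5 and Theorem 3.1 of [3].

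**Theorem 1.1** (Cánovas–Dontchev–López–Parra). *The radius $\rho(z)$ of $F_z$ is the reciprocal of its regularity modulus and is attained by a perturbation of rank at most one. It equals $\sigma(P(z))$ if $T(z)=\emptyset$, and otherwise*
$$\rho(z)=\min\{\|\alpha c+P(z)^{\mathsf T}\mu\|_*\mid c\in C(z),\ \alpha\ge0,\ \alpha+\|\mu\|_1=1\}.\tag{1.2}$$
*The member is regular if and only if $P(z)$ has rank $m$ and some $y\in\ker P(z)$ satisfies $a(z,t)^{\mathsf T}y>0$ for all $t\in T(z)$.*

A *continuous perturbation* is a family $l_z(x)=(g(z,\cdot)^{\mathsf T}x,H(z)x)$ with $g$ and $H$ continuous. Its *size* is
$$\max_z\|l_z\|=\max\Big\{\max_{z,t}\|g(z,t)\|_*,\ \max_z\|H(z)\|\Big\},$$
where $\|H\|$ is the largest dual norm of a row of $H$. The perturbation replaces $(a,P)$ by $(a+g,P+H)$. As in the definition of the radius, the right-hand side is shifted by $l_z(\bar x(z))$, so $T(z)$ does not change. We call the perturbation *destabilizing* if every perturbed member is irregular, and define
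$$R=\inf\{\text{sizes of destabilizing continuous perturbations}\},\qquad \rho=\sup_{z\in Z}\rho(z).$$

We assume that some member is regular, so that $R\ge\rho>0$. Without continuity in $z$, Theorem 1.1 would give $R=\rho$. With continuity, equality can fail for two different reasons, as the following Euclidean examples show.

**Example 1.2.** Let $T=\emptyset$, and let $P(z)$ have rows $(u,v)$ and $(u,-v)$, where $z=(u,v)$ runs along the polygonal arc from $(4,1)$ through $(1,1)$ to $(1,4)$. Then $\rho(z)=\min\{u,v\}=1$.

After a perturbation of size less than $\sqrt2$, both rows are nonzero everywhere. Their inner product is positive at the first endpoint and negative at the last. They are therefore orthogonal, hence independent, at some point. Thus $R\ge\sqrt2$. □

**Example 1.3.** Let $m=0$, $Z=[0,1]$, $T=\mathbb R/2\pi\mathbb Z$ and $\bar x=0$. For odd $N\ge3$ put $\beta=\pi-\pi/N$ and $\phi(t)=(1-\cos t)(1-\cos(t-\beta))$. Take
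$$a(z,t)=(\cos t,\sin t,1/N),\qquad b(z,t)=-e^{-1/z}\phi(t-1/z),\qquad b(0,t)=0 .$$
Then $T(0)=T$, and $T(z)=\{1/z,\,1/z+\beta\}$ for $z>0$. By (1.2), $0<\rho(z)<2/N$ for all $z$.

Suppose that $g$ is destabilizing and has size less than $1$. The unit vector $e=(a+g)/\|a+g\|_2$ is continuous, and irregularity gives $e(z,1/z+\beta)=-e(z,1/z)$. Letting $z\to0$ with $1/z\equiv t\pmod{2\pi}$, we obtain $e(0,t+\beta)=-e(0,t)$ for every $t$. Since $N$ is odd and $N\beta\in2\pi\mathbb Z$, this is impossible. Hence $R\ge1$, although the data are bounded and $\rho$ is arbitrarily small. □

Example 1.3 exploits a jump of the active set. When inequalities are present, we therefore assume:

**(A)** The sets $T(z)$ are nonempty, and $z\mapsto T(z)$ is lower semicontinuous.

Parametric semi-infinite systems have been studied qualitatively, for instance in [10]. For matrices, Franco [5] shows that best low-rank approximations can be chosen measurably, and continuously under a uniqueness hypothesis. The distance to identically singular matrix functions is studied in [2] and [7], with perturbations of finitely many coefficient matrices. Topological obstructions to continuous near-best approximation are a general theme of approximation theory; see [15]. These works do not determine the loss $R/\rho$, and we know of no earlier sharp bounds for it.

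Section 2 gives the exact worst loss for $m$ equations and shows that perturbations of full rank can be unavoidable. In Section 3 we prove, under (A), that
$$\frac1R\le\frac1\rho\le\frac{m+1}{R}+\frac{mM}{R^2},\qquad M:=\sup\{\|a(z,t)\|_*\mid z\in Z,\ t\in T(z)\}.\tag{1.3}$$
For $m=0$ this is the equality $R=\rho$. For every $m\ge1$ and all $0<R\le M$, a family of regular systems attains the right-hand bound in the $\ell_1$ norm. We also find the exact Euclidean bound. Section 4 shows that, in the Euclidean case, the number $d$ of parameters controls the loss through the factor $(2d)^{1/4}$, whatever $m$ and $n$ are. Section 5 treats nonlinear constraints.

## 2 Parametric systems of equations

Let $m\ge1$. Let $d\le\infty$ be an upper bound for the covering dimension of $Z$, and put $\bar m=\min\{m,d+1\}$. Every open cover of a closed subset of $Z$ has a finite subordinate partition of unity with at most $d+1$ nonzero terms at each point. We write $|\cdot|$ for the Frobenius norm.

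Call $\gamma>0$ *admissible* if the following holds. For every closed $Z'\subset Z$, every continuous $P:Z'\to\mathbb R^{m\times n}$ and every $s>\max_{Z'}\sigma(P(z))$, there is a continuous $\Lambda:Z'\to\mathbb R^{m\times m}$ with
$$\det(I-\Lambda(z))=0,\qquad\|\Lambda(z)P(z)\|\le\gamma s\qquad(z\in Z').$$
When $T=\emptyset$, the choice $H=-\Lambda P$ gives $R\le\gamma\rho$.

**Lemma 2.1.** *For every norm, $\bar m$ is admissible.*

**Proof.** Choose a partition of unity $\{\pi_j\}$ as above and vectors $\mu^j$, with no zero coordinate, such that $\|\mu^j\|_1=1$ and $\|P(z)^{\mathsf T}\mu^j\|_*<s$ whenever $\pi_j(z)>0$. Put
$$V=\sum_j\pi_j\,\mu^j(\mu^j)^{\mathsf T},\qquad D=\operatorname{diag}\Big(\sum_j\pi_j|\mu_i^j|\Big)_{i=1}^m .$$
Each row of $D^{-1}VP$ is a convex combination of vectors $\pm(\mu^j)^{\mathsf T}P$ with $\pi_j>0$. Hence $\|D^{-1}VP\|<s$.

The matrix $D^{-1}V$ is similar to the positive semidefinite matrix $D^{-1/2}VD^{-1/2}$, whose rank is at most $\bar m$. Since $V_{ii}\ge D_{ii}^2$, its trace is at least $\sum_iD_{ii}=1$. Its largest eigenvalue $\lambda(z)$ is thus continuous and at least $1/\bar m$. Take $\Lambda=D^{-1}V/\lambda$. □

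For the Euclidean norm we use a different construction. Let $\mathcal D$ be the set of positive definite $m\times m$ matrices of trace one. Consider a continuous function $B$ on a closed set $Z'\subset Z$, whose values are positive definite matrices with columns $v_i(z)$, such that
$$\max_{\|x\|_2=1}\|B(z)x\|_1>1\qquad(z\in Z').\tag{2.1}$$
For positive semidefinite $\Sigma$ put
$$\varphi(z,\Sigma)=\sum_{i=1}^m\big(v_i(z)^{\mathsf T}\Sigma\, v_i(z)\big)^{1/2},\qquad\psi(\Sigma)=\operatorname{tr}\Sigma^{1/2}.$$
Both functions are concave in $\Sigma$, and they are smooth in $\Sigma$ where it is positive definite.

**Lemma 2.2.** *Let the norm be Euclidean.*

(i) *Suppose that for every such $Z'$ and $B$ there is a continuous $\Sigma:Z'\to\mathcal D$ with $\psi(\Sigma(z))\le\gamma\varphi(z,\Sigma(z))$. Then $\gamma$ is admissible.*

(ii) *There is always a continuous $\Sigma_0:Z'\to\mathcal D$ along which $\varphi>1$, $\psi<\sqrt{\bar m}\,\varphi$ and $\psi<\sqrt{\bar m}+1$. In particular, $\sqrt{\bar m}$ is admissible.*

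**Proof.** (i) Given $P$ and $s$, put $B=s(PP^{\mathsf T}+\varepsilon I)^{-1/2}$. For small $\varepsilon>0$, condition (2.1) holds. Moreover, $\|P^{\mathsf T}\mu\|_2\le s\|B^{-1}\mu\|_2$ for all $\mu$. Set
$$S=\Sigma^{1/2},\qquad D=\operatorname{diag}(\|Sv_i\|_2),\qquad\Lambda_0=D^{-1}BSB .$$
The $i$th row of $\Lambda_0$ is the transpose of $BSv_i/\|Sv_i\|_2$, so $\|\Lambda_0P\|\le s$.

The eigenvalues of $\Lambda_0$ are those of the positive definite matrix $K=S^{1/2}BD^{-1}BS^{1/2}$. The largest of them, $\lambda(z)$, is continuous and satisfies
$$\lambda\psi\ge\operatorname{tr}(SK)=\sum_i\|Sv_i\|_2=\varphi.$$
Take $\Lambda=\Lambda_0/\lambda$.

(ii) Choose a partition of unity as above and unit vectors $x_j$ with $\|B(z)x_j\|_1>1$ whenever $\pi_j(z)>0$. Let $\Sigma=\sum_j\pi_jx_jx_j^{\mathsf T}$. Concavity gives $\varphi>1$. Since $\Sigma$ has trace one and rank at most $\bar m$, we also have $\psi\le\sqrt{\bar m}$. By compactness, $\Sigma_0=(1-\varepsilon)\Sigma+\varepsilon I/m$ works for small $\varepsilon>0$. □

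We now prepare the lower bounds. For a symmetric $m\times m$ matrix $A$ of trace zero, let $W(A)=A+\omega I$ be the positive definite matrix determined by
$$\max_{e\in\{\pm1\}^m}e^{\mathsf T}W(A)^{-1}e=m.\tag{2.2}$$
The maximum is at least the average over $e$, which is $\operatorname{tr}W^{-1}$. It therefore decreases strictly from $\infty$ to $0$ as $\omega$ increases from $-\lambda_{\min}(A)$ to $\infty$. So $W(A)$ is well defined and continuous in $A$.

We have $\operatorname{tr}W^{-1}\le m$, and hence $\operatorname{tr}W\ge m$. Together with (2.2), this gives
$$\max_iW_{ii}\ge1,\qquad\|W^{-1}e\|_1\ge m\ \text{ for some }e\in\{\pm1\}^m.\tag{2.3}$$
For $N\ge1$, let $\mathcal A_N$ be the ball $|A|\le4m^2N$ in the space of traceless symmetric matrices. Its dimension is $m(m+1)/2-1$.

**Lemma 2.3.** *Let $\Omega\subset\mathbb R^m$ be nonempty, compact and convex. Let $H:\mathcal A_N\times\Omega\to\mathbb R^{m\times m}$ and $h:\mathcal A_N\times\Omega\to\Omega$ be continuous, with all entries of $H$ in $[-N,N]$. Then there is a point $(A,w)$ at which $h(A,w)=w$ and $W(A)+H(A,w)$ is a scalar multiple of an orthogonal matrix.*

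**Proof.** Let $\Theta$ be the traceless part of $(W+H)(W+H)^{\mathsf T}$. We first show that $\operatorname{tr}(A\Theta)>0$ when $|A|=4m^2N$.

The eigenvalues $\lambda_i$ of $W$ are positive and have mean $\omega$, so
$$\operatorname{tr}(AW^2)=\sum_i(\lambda_i-\omega)^2(\lambda_i+\omega)\ge\omega|A|^2.$$
Also $|H|\le mN\le|A|\le|W|\le m\omega$. Consequently,
$$\operatorname{tr}(A\Theta)\ge\omega|A|^2-|A|\big(2|W||H|+|H|^2\big)\ge\omega|A|\big(|A|-3m^2N\big)>0 .$$

Let $\Pi$ be the projection onto $\mathcal A_N$. By Brouwer's theorem, the map $(A,w)\mapsto(\Pi(A-\Theta),h)$ has a fixed point. At that point, either $\Theta=0$, or $|A|=4m^2N$ and $\Theta$ is a negative multiple of $A$. The second case has just been excluded. □

**Theorem 2.4.** *Let $T=\emptyset$. Then $R\le m\rho$ for every norm, and $R\le\sqrt m\,\rho$ for the Euclidean norm. The family*
$$W(A)x=0,\qquad A\in\mathcal A_N,$$
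*attains the first bound in the $\ell_1$ norm and the second in the Euclidean norm. In both cases, every destabilizing perturbation of size at most $N$ has rank $m$ at some parameter value.*

**Proof.** The upper bounds follow from Lemmas 2.1 and 2.2.

Give $\mathbb R^m$ the $\ell_p$ norm, where $p\in\{1,2\}$. Taking $\mu=W^{-1}e$ from (2.3) shows that $\rho\le m^{-1/p}$. Let $H$ be destabilizing and of size at most $N$. By Lemma 2.3 with $\Omega=\{0\}$, the singular matrix $W+H$ is somewhere a multiple of an orthogonal matrix, and hence zero. There $H=-W$ has rank $m$, and $\|H\|\ge1$ by (2.3). Therefore $1\le R\le m^{1/p}\rho\le1$. □

The Euclidean upper bound also follows from the familiar shrinkage that subtracts the smallest singular value from all singular values. The theorem shows that no continuous rule has a better worst case.

## 3 Radius theorem for parametric semi-infinite systems

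Recall the constant $M$ from (1.3).

**Theorem 3.1.** *Assume* (A). *Let $\gamma$ be admissible, or let $\gamma=0$ if $m=0$. Then $\rho\le R\le M$ and*
$$\frac R\rho\le1+\gamma+\gamma\,\frac MR.\tag{3.1}$$
*For the Euclidean norm,*
$$\Big(\frac R\rho\Big)^2\le\gamma^2+\Big(1+\gamma\sqrt{M^2/R^2-1}\Big)^2.\tag{3.2}$$
*In particular, one may take $\gamma=m$ in* (3.1) *and $\gamma=\sqrt m$ in* (3.2).

**Proof.** Fix $0<r<R$. Let $\delta(z)$ be the distance, in the dual norm, from $C(z)$ to the row space of $P(z)$.

*Step 1. There is a point $z$ with $\delta(z)\ge r$ and, if $m\ge1$, with $\sigma(P(z))\ge r/\gamma$.*

Otherwise $Z$ is covered by $U_1=\{\sigma(P)<r/\gamma\}$ and $U_2=\{\delta<r\}$, where $U_1=\emptyset$ if $m=0$. The set $U_1$ is open.

By (A), the mapping $C$ is lower semicontinuous with nonempty compact convex values. Michael's theorem [12] provides a continuous selection of $C$ through each point of its graph. Thus, near each point of $U_2$, some continuous function $c(z)+P(z)^{\mathsf T}\mu$ with $c(z)\in C(z)$ has dual norm less than $r$. Hence $U_2$ is open, and a partition of unity gives a continuous $u$ on $U_2$ with
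$$u(z)\in C(z)+\operatorname{rge}P(z)^{\mathsf T},\qquad\|u(z)\|_*<r .$$

Choose continuous $\chi_i:Z\to[0,1]$, supported in $U_i$, with $\max\{\chi_1,\chi_2\}=1$. Admissibility with $s=r/\gamma$ provides $\Lambda$ on the support of $\chi_1$. Define
$$H=-\chi_1\Lambda P,\qquad g(z,t)=-\chi_2(z)u(z),$$
extending both by zero. This is a continuous perturbation of size at most $r$.

If $P+H$ has rank less than $m$ at $z$, the perturbed member is irregular. If it has rank $m$, then $\chi_1(z)<1$, so $\chi_2(z)=1$. In that case $P+H=(I-\chi_1\Lambda)P$ has the same row space as $P$. This space meets $C(z)-u(z)$, so the member is irregular by (1.2). We obtain $R\le r$, a contradiction.

*Step 2. Estimate of $\rho(z)$ at this point.*

First, $r\le\delta(z)\le M$. Since $r<R$ was arbitrary, $R\le M$. Now let $u=\alpha c+P(z)^{\mathsf T}\mu$, with $\alpha\ge0$ and $c\in C(z)$. Step 1 gives
$$r\alpha\le\|u\|_*,\qquad r\|\mu\|_1\le\gamma\|P(z)^{\mathsf T}\mu\|_*\le\gamma(\|u\|_*+\alpha M).$$
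By (1.2), $r\le(1+\gamma+\gamma M/r)\rho(z)$.

In the Euclidean case, write $u=u_1+u_0$, with $u_1$ in the row space and $u_0$ orthogonal to it. The component of $c$ orthogonal to the row space has length at least $r$, so its other component has length at most $\sqrt{M^2-r^2}$. Hence
$$r\alpha\le\|u_0\|_2,\qquad r\|\mu\|_1\le\gamma\big(\|u_1\|_2+\alpha\sqrt{M^2-r^2}\big),$$
and therefore
$$r(\alpha+\|\mu\|_1)\le\gamma\|u_1\|_2+\Big(1+\gamma\sqrt{M^2/r^2-1}\Big)\|u_0\|_2 .$$
Apply the Cauchy–Schwarz inequality and (1.2). Letting $r\uparrow R$ proves both bounds. □

Neither estimate can be improved for any value of $M/R$. By scaling, it suffices to consider $R=1$.

**Theorem 3.2.** *Let $m\ge1$, $M\ge1$ and $p\in\{1,2\}$, and give $\mathbb R^{m+1}$ the $\ell_p$ norm. There is a family with $m$ equations and this value of $M$, parametrized by a compact convex set of dimension $(m^2+3m-2)/2$, such that:*

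(i) *the inequalities do not depend on $z$ and are all active;*

(ii) *every member is regular;*

(iii) *$R=1$ and $\rho=1/\kappa$, where*
$$\kappa=m+1+mM\quad\text{if }p=1,\qquad\kappa^2=m+\big(1+\sqrt{m(M^2-1)}\big)^2\quad\text{if }p=2 .$$

**Proof.** Let $p'$ be the conjugate exponent, and let $T$ be the unit sphere of $\ell_{p'}^m$. Put $L=M$ if $p=1$, and $L=\sqrt{M^2-1}$ if $p=2$. Then $\kappa=\|(m^{1/p},\,1+Lm^{1/p})\|_p$.

For $z=(A,w)\in Z=\mathcal A_1\times[-1,1]^m$, write $W=W(A)$ and set
$$\nu_0=L\|W^{-1}w\|_p,\qquad\nu=\max\{1,\nu_0+\varepsilon\}.$$
Here $\varepsilon\in(0,1)$ is so small that $\varepsilon\|W\|\le1/\kappa$ on $Z$. In the variables $(x,\xi)\in\mathbb R^m\times\mathbb R$, consider at the origin the system
$$Lt^{\mathsf T}x+\xi\ge0\quad(t\in T),\qquad\nu Wx+\xi w=0 .$$
The vectors $a(t)=(Lt,1)$ have dual norm $M$, and (i) holds. The equations are independent. Their solution $(-W^{-1}w/\nu,1)$ satisfies every inequality strictly, because $\nu>\nu_0$. This proves (ii).

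*Step 1. $R=1$.*

The perturbation $g=(0,-1)$, $H=0$ is destabilizing, so $R\le1$.

Consider any continuous perturbation of size less than $1$, and write $H=(H',h)$, where $h$ is the last column. Apply Lemma 2.3 to $H'/\nu$ and $-h$, with $\Omega=[-1,1]^m$. It yields a point $z$ at which $w+h=0$ and $W+H'/\nu$ is a multiple of an orthogonal matrix. This multiple is nonzero by (2.3), since all entries of $H'/\nu$ have absolute value less than $1$.

At this point the perturbed equations are independent. They are solved by $(0,1)$, which satisfies every perturbed inequality strictly. This member is regular, so $R\ge1$.

*Step 2. $\rho(z)\le1/\kappa$ for all $z$.*

Suppose first that $\nu>1$. Then $\nu_0=\nu-\varepsilon>0$. Subtracting $\varepsilon W$ from the first block gives equations whose kernel is spanned by $y=(-W^{-1}w/\nu_0,1)$. Since $a(t)^{\mathsf T}y=0$ for some $t$, the resulting system is irregular. Hence $\rho(z)\le\varepsilon\|W\|\le1/\kappa$.

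Now suppose that $\nu=1$. By (2.3), there is $\hat e\in T$ with $\|W^{-1}\hat e\|_1\ge m^{1/p}$. Changing its sign if necessary, assume that $w^{\mathsf T}W^{-1}\hat e\le0$. Choose $u_0,u_1>0$ with
$$\|(u_1,u_0)\|_{p'}=1,\qquad m^{1/p}u_1+(1+Lm^{1/p})u_0=\kappa .$$
Put
$$\mu=(u_1+Lu_0)W^{-1}\hat e,\qquad\alpha=u_0-w^{\mathsf T}\mu\ge u_0,\qquad c=(-Lu_0\hat e/\alpha,\ 1)\in C(z).$$
Then $\alpha c+P(z)^{\mathsf T}\mu=(u_1\hat e,u_0)$ has dual norm $1$, while $\alpha+\|\mu\|_1\ge\kappa$. Formula (1.2) gives $\rho(z)\le1/\kappa$.

Finally, Theorem 3.1 with $R=1$ gives $\rho\ge1/\kappa$. □

**Corollary 3.3.** *Consider regular homogeneous systems of one equation and two inequalities in the Euclidean plane, at the origin. No continuous rule assigns to each of them a linear perturbation that destroys regularity and has norm at most a fixed multiple of its radius.*

**Proof.** Such a rule would bound $R/\rho$ for the families of Theorem 3.2 with $m=1$ and $p=2$. But $R/\rho=\kappa\to\infty$ as $M\to\infty$. □

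## 4 Dependence on the number of parameters

In this section the norm is Euclidean and $\dim Z\le d<\infty$. Let $\Gamma(d)$ be the supremum of $R/\rho$ over all such families with $T=\emptyset$, for all $m$ and $n$. Lemma 2.2 gives $\Gamma(d)\le\sqrt{d+1}$, so $\Gamma(1)=\sqrt2$ by Example 1.2. For large $d$ this upper bound has the wrong order.

We improve the function $\Sigma_0$ of Lemma 2.2 by a continuous, approximate form of rank reduction. The dimension count recalls the rank bound of Barvinok [1] and Pataki [13]. Small steps that are orthogonal to the gradient and follow positive curvature were used by Subag [14]. Moving a whole $d$-dimensional family along such directions is the idea behind Morse index estimates such as those of [11].

**Lemma 4.1.** *Let $Q(z)$, $z\in Z$, be a continuous family of symmetric operators on a Euclidean space $E$, each with at least $d+1$ positive eigenvalues. Then there is a continuous unit vector $y(z)$ with $\langle Q(z)y(z),y(z)\rangle>0$ for all $z$.*

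**Proof.** The positive part $Q_+$ is continuous. It suffices to find $w\in\mathcal C(Z,E)$ with $Q_+w$ nowhere zero, and to normalize $Q_+w$.

Cover $Z$ by finitely many closed sets $Z_i$, with linear maps $J_i:\mathbb R^{d+1}\to E$ such that $J_i^{\mathsf T}Q_+J_i$ is invertible on $Z_i$. Let $O_i$ be the set of those $w$ for which $J_i^{\mathsf T}Q_+w$ has no zero on $Z_i$. This set is open in $\mathcal C(Z,E)$.

It is also dense. A continuous map from a compact metric space of dimension at most $d$ into $\mathbb R^{d+1}$ is a uniform limit of continuous maps omitting the origin [8, Theorem VI 1]. So, given $w$, there is an arbitrarily small continuous $\eta$ with $J_i^{\mathsf T}Q_+w+\eta\ne0$ on $Z_i$. Add to $w$ a small Tietze extension of $J_i(J_i^{\mathsf T}Q_+J_i)^{-1}\eta$.

The finite intersection $\bigcap_iO_i$ is therefore nonempty. □

Let $k$ be the least integer with $k(k+1)/2\ge d+3$. For $J>k$ put $N_J=(J-k)(J+k+1)/2$, and let
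$$\theta=\sum_{J>k}\frac1{N_J}=\frac2{2k+1}\sum_{i=1}^{2k+1}\frac1i,\qquad G(\Sigma)=\psi(\Sigma)-\sqrt k .$$
Primes will denote derivatives with respect to $\Sigma$.

**Lemma 4.2.** *Let $\Sigma\in\mathcal D$ and $G=G(\Sigma)>0$. The quadratic form*
$$\mathcal Q(\Delta)=\frac{\varphi''(\Delta,\Delta)}{\varphi}-\theta\,\frac{\psi''(\Delta,\Delta)}{G}$$
*is positive definite on a space of traceless symmetric matrices of dimension at least $d+3$. The ranges of these matrices lie in the span of the eigenvectors of $\Sigma$ with eigenvalues greater than $(G/(\theta m^2))^2$.*

**Proof.** Work in an orthonormal eigenbasis of $S=\Sigma^{1/2}$, with eigenvalues $s_1\ge\dots\ge s_m$. Since $\sum_i s_i^2=1$, we have $m>k$ and $G\le\sum_{J=k+1}^ms_J$. By the definition of $\theta$, some $J\in\{k+1,\dots,m\}$ satisfies
$$s_J>\frac G{\theta N_J}\ge\frac G{\theta m^2}.\tag{4.1}$$
Consider $\Delta=SYS$, where $Y$ is symmetric and supported in the leading $J\times J$ block.

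Differentiating $S(t)^2=\Sigma+t\Delta$ twice at $t=0$ gives $\dot S_{ij}=\Delta_{ij}/(s_i+s_j)$ and $\ddot S_{ii}=-(\dot S^2)_{ii}/s_i$. Hence
$$-\psi''(\Delta,\Delta)=\frac12\sum_{i,j\le J}\frac{s_is_j}{s_i+s_j}Y_{ij}^2\ge\frac{s_J}4|Y|^2 .$$
With $\beta_i=\|Sv_i\|_2$ and $u_i=Sv_i/\beta_i$, we also have
$$-\frac{\varphi''(\Delta,\Delta)}\varphi=\frac14\sum_i\frac{\beta_i}\varphi\,(u_i^{\mathsf T}Yu_i)^2 .$$

The last sum is a positive semidefinite form in $Y$. Its trace is at most $1$, since $|u_iu_i^{\mathsf T}|=1$ and $\sum_i\beta_i=\varphi$. Thus fewer than $N_J$ of its eigenvalues exceed $1/N_J$. It is therefore at most $|Y|^2/N_J$ on a subspace of dimension at least
$$J(J+1)/2-N_J+1=k(k+1)/2+1.$$
For nonzero $Y$ in this subspace, (4.1) gives
$$\mathcal Q(\Delta)\ge\frac14\Big(\frac{\theta s_J}G-\frac1{N_J}\Big)|Y|^2>0 .$$
Imposing $\operatorname{tr}\Delta=0$ removes at most one dimension. The assertion about ranges follows from (4.1). □

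**Theorem 4.3.** *For every $m$ and $n$, the number*
$$\gamma_d=(\sqrt k+4/k)\,k^{2\theta}e^{1/k}$$
*is admissible. If $j$ is the largest integer with $j(j+1)/2\le d+1$, then $\sqrt j\le\Gamma(d)\le\gamma_d$. Consequently,*
$$\Gamma(d)=(2d)^{1/4}+O\big(d^{-1/4}\log^2d\big)\qquad(d\to\infty).$$

**Proof.** The lower bound is Theorem 2.4 with $m=j$. The asymptotic formula follows from the two bounds, because $j$ and $k$ are $\sqrt{2d}+O(1)$ and $\theta=O(k^{-1}\log k)$.

It remains to verify the hypothesis of Lemma 2.2(i). Write $Z$ for the closed set on which $B$ is given, and take $\Sigma_0$ from Lemma 2.2(ii). Put
$$h=1/k,\qquad\Psi(z,\Sigma)=\log\varphi(z,\Sigma)-\theta\log\max\{G(\Sigma),h\}.$$
Along $\Sigma_0$ we have $\varphi>1$ and $G\le\sqrt{d+1}\le k$. Thus
$$\Psi(z,\Sigma_0(z))\ge-\theta\log k.\tag{4.2}$$

*Step 1. A compact set of matrices and its feasible directions.*

Choose $0<\varepsilon<\min\{1/m,(h/(\theta m^2))^2\}$ so that $\Sigma_0$ takes values in the compact set $\mathcal D_\varepsilon=\{\Sigma\in\mathcal D\mid\Sigma\succeq\varepsilon I\}$. For $\Sigma\in\mathcal D_\varepsilon$ and symmetric $Y$, define
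$$X=\Sigma-\varepsilon I,\qquad\Delta_Y=XYX-\frac{\operatorname{tr}(XYX)}{\operatorname{tr}X}\,X .$$
If $|Y|=1$, then $-X\preceq XYX\preceq X$, so $\Delta_Y\succeq-2X$. Since $\operatorname{tr}\Delta_Y=0$, it follows that $\Sigma+t\Delta_Y\in\mathcal D_\varepsilon$ for $0\le t\le1/2$.

Every traceless symmetric matrix with range in $\operatorname{rge}X$ is of the form $\Delta_Y$. By Lemma 4.2, the form $Y\mapsto\mathcal Q(\Delta_Y)$ has at least $d+3$ positive eigenvalues at each point of the compact set
$$\mathcal K=\{(z,\Sigma)\in Z\times\mathcal D_\varepsilon\mid G(\Sigma)\ge2h\}.$$
Choose $c>0$ such that at least $d+3$ eigenvalues exceed $c$ throughout $\mathcal K$.

By uniform continuity, there is $\delta\in(0,1/2]$ with the following property. For $(z,\Sigma)\in\mathcal K$, $|Y|=1$ and $0\le t\le\delta$, we have $G(\Sigma+t\Delta_Y)>h$, and the second $t$-derivative of $\Psi(z,\Sigma+t\Delta_Y)$ differs from its value at $t=0$ by at most $c/2$.

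Fix a continuous $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,2h]$ and to $1$ on $[3h,\infty)$.

*Step 2. For every $\tau>0$ and every continuous $\Sigma:Z\to\mathcal D_\varepsilon$, there is a continuous $\widetilde\Sigma:Z\to\mathcal D_\varepsilon$ such that, at every $z$,*
$$G(\widetilde\Sigma)\le G(\Sigma)+\tau,\qquad\Psi(z,\widetilde\Sigma)\ge\Psi(z,\Sigma)+\frac{c\delta^2}4\chi(G(\Sigma))^2-\tau.\tag{4.3}$$

Work on the closed set where $G(\Sigma(z))\ge2h$. Put $\ell_1(Y)=\varphi'(\Delta_Y)/\varphi$ and $\ell_2(Y)=\psi'(\Delta_Y)/G$. For every $K\ge1$, the form
$$\mathcal Q(\Delta_Y)-c|Y|^2-K\big(\ell_1(Y)^2+\ell_2(Y)^2\big)$$
has at least $d+1$ positive eigenvalues, because the last term has rank at most two. Lemma 4.1 gives a continuous $Y(z)$ with $|Y(z)|=1$ on which this form is positive.

The values $\mathcal Q(\Delta_Y)$ with $|Y|=1$ are bounded on $\mathcal K$ independently of $K$. For large $K$ we therefore have
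$$|\ell_1|+\theta|\ell_2|\le\tau,\qquad G|\ell_2|\le\tau .$$
In the direction $\Delta_Y$, the first derivative of $\Psi$ is $\ell_1-\theta\ell_2$. The second derivative is $\mathcal Q(\Delta_Y)-\ell_1^2+\theta\ell_2^2$, which exceeds $c$.

Set $\widetilde\Sigma=\Sigma+\delta\chi(G(\Sigma))\Delta_Y$ on this closed set, and $\widetilde\Sigma=\Sigma$ elsewhere. This function is continuous because $\chi(2h)=0$. Concavity of $\psi$ gives the first inequality in (4.3), and Taylor's formula gives the second.

*Step 3. Iteration.*

The constants $c$ and $\delta$ do not depend on $\tau$. Choose an integer $N$ such that $Nc\delta^2/4$ exceeds $h$ plus the oscillation of $\Psi$ on $Z\times\mathcal D_\varepsilon$. Starting from $\Sigma_0$, apply Step 2 exactly $N$ times with $\tau=h/N$.

At each $z$, some iterate has $G<3h$, since otherwise (4.3) would increase $\Psi$ by more than its oscillation. The final iterate therefore has $G\le4h$ everywhere. By (4.2) and (4.3), it also satisfies
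$$\log\varphi\ge\Psi+\theta\log h\ge-2\theta\log k-h .$$
Hence $\psi\le\sqrt k+4/k\le\gamma_d\,\varphi$, as required. □

**Corollary 4.4.** *The least constant $\Gamma^*(d)$ such that $R^2\le\Gamma^*(d)M\rho$ for all Euclidean families satisfying* (A) *and $\dim Z\le d$ is $(2d)^{1/4}+O(1)$.*

**Proof.** By the triangle inequality, (3.2) implies $R/\rho\le1+\gamma_dM/R$. Since $R\le M$, we get $\Gamma^*(d)\le1+\gamma_d$.

The Euclidean families of Theorem 3.2 have $R^2/(M\rho)=\kappa/M\ge\sqrt m$. Take the largest $m$ with $(m^2+3m-2)/2\le d$. □

If all norms are allowed, Theorem 2.4 and Lemma 2.1 place the analogue of $\Gamma(d)$ between $\sqrt{2d}-O(1)$ and $d+1$. We do not know its order.

## 5 Nonlinear constraints

Consider a family
$$f(z,t,x)\ge0\quad(t\in T),\qquad h(z,x)=0\in\mathbb R^m,$$
with a continuous feasible point $\bar x(z)$. Suppose that $f$, $h$ and their $x$-derivatives are jointly continuous. Allow perturbations of the same class, and measure them by the maximum over $z$ of their Lipschitz modulus at $\bar x(z)$. This modulus is the norm of their derivative at $\bar x(z)$.

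Since $T$ is compact, these functions are strictly differentiable in $x$, uniformly in $t$. By the Lyusternik–Graves theorem, as applied in [3, Section 4], each member, perturbed or not, has the same regularity modulus as its linearization. Thus $R$ and $\rho$ equal the corresponding quantities for (1.1) with
$$a(z,t)=\nabla_xf(z,t,\bar x(z)),\qquad P(z)=D_xh(z,\bar x(z))$$
and the same active sets. The results of Sections 2–4 therefore hold for these families under the same hypotheses. In particular, continuously differentiable perturbations cannot reduce the loss in any of the extremal examples.
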